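# Consistency of Maximum Likelihood in Upgraded Mixture Models without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution $\eta$ is estimated by maximum likelihood from $n$ direct observations and $m$ observations from the mixture $\int p(x\mid z)\,d\eta(z)$. The kernel is known, measurable, and bounded in $z$. We show that the expected squared Hellinger distance between any maximum likelihood estimator and the empirical distribution of the direct observations is at most $C(1+E\Lambda_m)/n$. Here $C$ is universal and $\Lambda_m$ is a bounded version of the likelihood ratio statistic of the mixture sample. Neither identifiability nor continuity is assumed. If the estimators exist, the distance tends to zero along all sequences with $m=O(n)$ if and only if $\Lambda_m/m\to0$ in probability. In a nonidentifiable normal location model with compact parameter space and bounded mixing density, all maximum likelihood estimators are consistent if and only if $\log m=o(n\log n)$.

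*Key words and phrases:* mixture model, maximum likelihood, consistency, identifiability, likelihood ratio.

## 1. INTRODUCTION

Let $Z_1,\dots,Z_n$ be a sample from an unknown distribution $\eta$ on a measurable space $(\mathcal Z,\mathcal C)$. Its empirical distribution $\hat\eta$ is consistent whatever $\eta$ may be. Now suppose that an independent sample $X_1,\dots,X_m$ from the density $p(x\mid\eta)=\int p(x\mid z)\,d\eta(z)$ becomes available, where $p(\cdot\mid z)$ is a known density relative to a $\sigma$-finite measure $\mu$. It is then natural to replace $\hat\eta$ by a probability distribution $\tilde\eta$ that maximizes
$$L(\gamma)=\prod_{i=1}^m p(X_i\mid\gamma)\prod_{j=1}^n\gamma\{Z_j\}.$$
Our standing assumptions are that points of $\mathcal Z$ are measurable, that the kernel is jointly measurable, and that $\sup_z p(x\mid z)<\infty$ for almost every $x$. The last assumption says only that the likelihood is bounded.

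Van der Vaart and Wellner [14] proved that $\tilde\eta$ converges weakly to $\eta$ under three main conditions. The space $\mathcal Z$ is locally compact and separable metric, $p(x\mid\gamma)$ is almost everywhere vaguely continuous in $\gamma$, and $\eta$ is identifiable from the mixture alone. Identifiability fails, for instance, when the kernel depends on only part of $z$. One might expect the direct observations to settle what the indirect ones leave open, but they need not. If $m$ is too large, then $\tilde\eta$ moves mass away from $Z_1,\dots,Z_n$ to improve the fit to the $X_i$, and the likelihood does not determine where this mass goes.

We show that this cannot happen when $n$ is large relative to the likelihood ratio statistic of the $X_i$ alone. Under the standing assumptions only, Theorem 2.1 bounds the distance between $\tilde\eta$ and $\hat\eta$ in terms of this statistic, for all $m$ and $n$. The distance dominates total variation. When it tends to zero, $\tilde\eta$ is therefore uniformly consistent over every uniformly bounded Glivenko–Cantelli class.

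For bounded $m/n$ this leads to a necessary and sufficient condition (Theorem 3.1). The condition holds under the assumptions of [14] with identifiability deleted and continuity weakened to semicontinuity (Theorem 3.2). For unbounded $m/n$ we do not prove a general converse, but we determine the exact threshold in a normal location model (Theorem 4.1). Efficiency is not discussed.

The model goes back to Hasminskii and Ibragimov [6]. Limit distributions were obtained by Vardi and Zhang [15] for the uniform scale kernel, and by van der Vaart [13] for equal sample sizes under regularity conditions on the kernel. Bickel and Ritov [3] constructed efficient estimators of sieve type. Where they apply, these results are finer than consistency. We are not aware of an earlier bound for $\tilde\eta$ that is valid for all kernels and all ratios $m/n$.

Several of our tools come from elsewhere. The likelihood inequality in Lemma 2.2 is that of Lindsay [8]. Bounded substitutes for the logarithm are used by van de Geer [12] and by Baraud, Birgé, and Sart [2]. Lemma 2.3 adapts the leave-one-out analysis of exp-concave losses due to Koren and Levy [7] and, in terms of effective dimension, to Agarwal and Gonen [1]. The mutual information of random signs on a double sample, used in Lemma 2.4, appears for another purpose in Steinke and Zakynthinou [11]. The compactness argument for Theorem 3.2 follows Pfanzagl [10] and [14].

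## 2. DISTANCE TO THE EMPIRICAL DISTRIBUTION

Let $P$ be the distribution of $X_i$, and write $Pf=\int f\,dP$. Discard the $P$-null set where $p(x\mid\eta)=0$ or the kernel is unbounded in $z$, and put
$$k(x,z)=\frac{p(x\mid z)}{p(x\mid\eta)},\qquad u_\gamma(x)=\frac{p(x\mid\gamma)}{p(x\mid\eta)}.$$
Then $\int k(x,z)\,d\eta(z)=1$ and $Pu_\gamma\le1$. For $u\ge0$ define
$$\psi(u)=2-\frac4{1+u}=u-1-\frac{(u-1)^2}{u+1}.\tag{2.1}$$
This function is increasing, with $|\psi|\le2$, $\psi(1/u)=-\psi(u)$, and $\psi(u)\le2\log\frac{1+u}2$. Set
$$\Psi_m(\gamma)=\sum_{i=1}^m\psi(u_\gamma(X_i)),\qquad \Lambda_m=\sup_\gamma\Psi_m(\gamma),$$
where $\gamma$ ranges over all probability distributions on $\mathcal Z$. Clearly $0\le\Lambda_m\le2m$. Since $(1+u_\gamma)/2=u_{(\gamma+\eta)/2}$, the variable $\Lambda_m$ is at most the ordinary likelihood ratio statistic $2\sup_\gamma\sum_i\log u_\gamma(X_i)$.

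Nonmeasurable quantities are replaced by their minimal measurable majorants. Let $\lambda_m$ be the smallest number with $\Pr(\Lambda_m>\lambda_m)\le1/100$. By Markov's inequality $\lambda_m\le100E\Lambda_m$.

For probability distributions $\gamma,\gamma'$ with densities $f,f'$, write $\|\gamma-\gamma'\|=\int|f-f'|$ and
$$d^2(\gamma,\gamma')=\int\frac{(f-f')^2}{f+f'}=-\int\psi(f/f')\,d\gamma'.\tag{2.2}$$
Then $d^2$ lies between $\int(\sqrt f-\sqrt{f'})^2$ and twice this number, and $d^2\le\|\gamma-\gamma'\|\le\sqrt2\,d$. Finally, let $\rho(\gamma)=\log\sup L-\log L(\gamma)$. The following theorem applies to approximate maximizers as well, so it does not require that the supremum be attained.

**THEOREM 2.1.** *There is a universal constant $C$ with the following property. For every kernel satisfying the standing assumptions, every $\eta$, and all $m,n\ge1$, there is a random variable $S_{m,n}\ge0$ such that, almost surely,*
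$$n\,d^2(\gamma,\hat\eta)\le2\rho(\gamma)+17(1+\Lambda_m+S_{m,n})\qquad\text{for every }\gamma,\tag{2.3}$$
*and, for every $t>0$,*
$$ES_{m,n}\le C(1+\lambda_m),\qquad \Pr\big(S_{m,n}>C(1+\lambda_m+t+\sqrt{nt})\big)\le2e^{-t}.\tag{2.4}$$
*In particular, any maximum likelihood estimator satisfies*
$$E\,d^2(\tilde\eta,\hat\eta)\le C\,\frac{1+E\Lambda_m}{n}.\tag{2.5}$$
*Moreover, $\|\tilde\eta-\hat\eta\|\to0$ in probability along any sequence of pairs $(m,n)$ for which $n\to\infty$ and $\Lambda_m/n\to0$ in probability.*

The proof rests on three lemmas. The first expresses the likelihood equations through a nonnegative linear combination of the functions $1$ and $k(X_i,\cdot)$. The second bounds the extent to which such combinations can overfit the $Z_j$, in terms of an effective rank. The third bounds the effective rank by $\lambda_m$.

**LEMMA 2.2.** *Fix $x_1,\dots,x_m$ and $z_1,\dots,z_n$, where $n=0$ is allowed. Let $y(\gamma)\in\mathbb R^{m+n}$ have coordinates $u_\gamma(x_i)$ and $w_j(\gamma)=\gamma\{z_j\}/\hat\eta\{z_j\}$. Let $y^*=(u^*,w^*)$ maximize the product of the coordinates over the closure of the set of all $y(\gamma)$. Then*
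$$\sum_{l=1}^{m+n}\frac{y_l(\gamma)}{y_l^*}\le m+n\qquad\text{for every }\gamma.\tag{2.6}$$
*Put $v_i=\min(1/u_i^*-1,\,4)$ and $G(z)=m+n-\sum_i(1+v_i)k(x_i,z)$. Then $G\ge0$, $G(z_j)\ge n/w_j^*$, and*
$$\int G\,d\eta-n+\tfrac18\|v\|^2\le\sum_i\psi(u_i^*)\le\Lambda_m.\tag{2.7}$$

*Proof.* The closure is compact and convex and contains a strictly positive vector. Hence $y^*$ exists and is strictly positive. Inequality (2.6) says that the derivative of $\sum_l\log y_l$ at $y^*$ in the direction of $y(\gamma)$ is nonpositive.

Take $\gamma=\delta_z$ in (2.6) and use $1+v_i\le1/u_i^*$. This gives $G(z)\ge0$. If $z=z_j$, the last $n$ terms add up to $n/w_j^*$, also in the presence of ties. This gives the bound on $G(z_j)$.

Next, $\int G\,d\eta=n-\sum_iv_i$, and
$$-\psi(u_i^*)=\psi(1/u_i^*)\le v_i-v_i^2/8.$$
Indeed, for $1/u_i^*\le5$ the middle term equals $v_i-v_i^2/(v_i+2)$, and otherwise the right side equals 2. Summation proves the first inequality in (2.7). The second follows from continuity of $\psi$. ∎

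Let $A$ be a matrix with rows $a_1,\dots,a_n$ in a Euclidean space or in $\ell_2$. Its *effective rank* is
$$D(A)=\operatorname{tr}A(I+A^TA)^{-1}A^T=\sum_j\beta_j,\qquad\beta_j=\langle a_j,(I+A^TA)^{-1}a_j\rangle\le\min(1,\|a_j\|^2).$$
It equals the sum of $s^2/(1+s^2)$ over the singular values $s$ of $A$. Thus it is invariant under transposition and increases with $A^TA$, and $D(cA)\le c^2D(A)$ for $|c|\ge1$.

Deleting row $j$ lowers $D(A)$ by an amount between $0$ and $\beta_j$. To see this, put $M=I+A^TA-a_ja_j^T$ and $q=\langle a_j,M^{-1}a_j\rangle$. By the Sherman–Morrison formula the decrease is $\|M^{-1}a_j\|^2/(1+q)\le q/(1+q)=\beta_j$. By transposition the analogous statement holds for columns.

**LEMMA 2.3.** *Let $Y_1,\dots,Y_n$ be a sample from $Q$, and let $a$ be a measurable map into a Euclidean space or $\ell_2$ with $Q\|a\|<\infty$. Let $V$ be a nonempty compact convex set such that $g_v=1+\langle a,v\rangle\ge0$ $Q$-almost surely for each $v\in V$. Put*
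$$S=\sup_{v\in V}\Big\{\sum_{j=1}^n\psi(g_v(Y_j))-nQ(g_v-1)-\|v\|^2\Big\}.$$
*If $A$ has rows $a(Y_1),\dots,a(Y_n)$, then $ES\le48(1+ED(A))$.*

*Proof.* By separability of $V$, almost surely $g_v(Y_j)\ge0$ for all $v$ at once. Write
$$s_v=\tfrac12(1+g_v)\ge\tfrac12,\qquad R(v)=nQ(g_v-1)+\|v\|^2,\qquad\chi_v=4(1-s_v^{-1/2}).$$
The function $\chi_v$ is bounded, and $\chi_v\le g_v-1$.

Add an independent observation $Y_0$. Let $\bar v$ maximize $2\sum_{j=0}^n\log s_v(Y_j)-R(v)$ over $V$, and let $v^l$ be the maximizer when the term $j=l$ is omitted. These maximizers are unique, hence measurable.

The first-order condition at $v^0$ and convexity of $R$ give
$$2\sum_{j=1}^n\Big(\frac{s_v}{s_{v^0}}(Y_j)-1\Big)\le R(v)-R(v^0),\qquad v\in V.$$
Now $\psi(g_v)=2-2/s_v$ and $1/s_v+s_v/s_{v^0}\ge2s_{v^0}^{-1/2}$. Consequently
$$S\le\sum_{j=1}^n\chi_{v^0}(Y_j)-R(v^0)\le\sum_{j=1}^n\chi_{v^0}(Y_j)-nQ\chi_{v^0}.$$
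Since $v^j$ is independent of $Y_j$ and has the same law as $v^0$,
$$ES\le\sum_{j=1}^nE\big[\chi_{v^0}(Y_j)-\chi_{v^j}(Y_j)\big].\tag{2.8}$$

We compare both maximizers in (2.8) with $\bar v$. Let $A_0$ be the matrix with rows $c_j=a(Y_j)/(1+g_{\bar v}(Y_j))$, $0\le j\le n$, and let $\beta_j$ be the corresponding terms of $D(A_0)$. Fix $l$ and put
$$\delta=v^l-\bar v,\qquad r_j=\langle c_j,\delta\rangle=\frac{s_{v^l}}{s_{\bar v}}(Y_j)-1>-1.$$
Add the first-order condition at $\bar v$ in the direction $\delta$ to the one at $v^l$ in the direction $-\delta$. The result is
$$\|\delta\|^2+\sum_{j\ne l}\frac{r_j^2}{1+r_j}\le-r_l<1.$$
In particular $1+r_j<3$ for every $j$. Therefore
$$N^2:=\|\delta\|^2+\sum_{j=0}^nr_j^2\le3|r_l|+r_l^2\le4|r_l|.$$
Since $N^2=\langle\delta,(I+A_0^TA_0)\delta\rangle$, the Cauchy–Schwarz inequality gives $|r_j|\le\sqrt{\beta_j}\,N$. Hence $N\le4\sqrt{\beta_l}$ and $|r_j|\le4\sqrt{\beta_j\beta_l}$ for all $j$. It follows that
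$$|\chi_{v^l}(Y_j)-\chi_{\bar v}(Y_j)|=4s_{v^l}(Y_j)^{-1/2}\big|\sqrt{1+r_j}-1\big|\le24\sqrt{\beta_j\beta_l}.$$
The $\beta_j$ are identically distributed, so the $j$th term in (2.8) is at most $48E\beta_j$. Thus $ES\le48ED(A_0)$. Finally $D(A_0)\le1+D(A)$, because $A_0$ arises from $A$ by shrinking the rows and adding one row. ∎

We shall use three standard inequalities for a function $F$ of independent variables [4, Chapters 3 and 6]. Let $F_i$ be any function that does not depend on the $i$th variable.

- The Efron–Stein inequality states that $\operatorname{var}F\le\sum_iE(F-F_i)^2$.
- If $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$, then $\Pr(F>EF+s)\le\exp\{-s^2/(2EF+2s/3)\}$. Such an $F$ is called self-bounding.
- If there are $n$ variables and changing one of them changes $F$ by at most 4, then $\Pr(F>EF+s)\le\exp\{-s^2/(8n)\}$.

**LEMMA 2.4.** *The $m\times n$ matrix $K$ with entries $k(X_i,Z_j)/n$ satisfies $ED(K)\le10+384\lambda_m$.*

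*Proof.* Extend the indirect sample to $X_1,\dots,X_{2m}$, and let $B$ be the corresponding $2m\times n$ matrix. Put
$$H=B(I+B^TB)^{-1}B^T,\qquad D=\operatorname{tr}H\ge D(K).$$
Then $0\le H\le I$. Let $\varepsilon\in\{-1,1\}^m$ be a vector of independent random signs and $e=(\varepsilon,-\varepsilon)\in\mathbb R^{2m}$. We estimate $Ee^THe$ from both sides.

The rows of $B$ are exchangeable and the entries of $H$ sum to at most $2m$. Hence $EH_{12}\le1/(2m-1)$, and
$$Ee^THe=ED-2mEH_{12}\ge ED-2.\tag{2.9}$$

The signs of $e$ divide the $X_i$ into two samples of size $m$ from $P$. Let $\mathcal G$ be the event that the statistic $\Lambda_m$ is at most $\lambda_m$ for both samples. Then $\Pr(\mathcal G^c)\le1/50$.

The form $e^THe$ is a nonnegative quadratic form in $\varepsilon$ with trace at most $2D$. Its second moment with respect to $\varepsilon$ is therefore at most $12D^2$. The Efron–Stein inequality, applied by deleting rows and columns of $B$, gives $\operatorname{var}D\le2ED$. So the Cauchy–Schwarz inequality yields
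$$E1_{\mathcal G^c}\,e^THe\le\sqrt{12/50}\,(ED+1)\le\tfrac12(ED+1).\tag{2.10}$$

It remains to treat $\mathcal G$. Fix $X_1,\dots,X_{2m}$. For each $\varepsilon$ apply Lemma 2.2, with no direct observations, to the two samples. This gives vectors $v^\pm$ and functions $G^\pm\ge0$ such that
$$\sum_{i:\,e_i=\pm1}k(X_i,z)=m-G^\pm(z)-\sum_{i:\,e_i=\pm1}v_i^\pm k(X_i,z).$$
On $\mathcal G$, put $b_i=\mp v_i^\pm$ when $e_i=\pm1$, and put $r_j=(G^--G^+)(Z_j)/n$. Off $\mathcal G$, put $b=0$ and $r=0$. Subtracting the two identities and using (2.7), we obtain
$$B^Tb+r=1_{\mathcal G}B^Te,\qquad\tfrac18\|b\|^2+E_Z\|r\|_1\le2\lambda_m.\tag{2.11}$$

Now fix the $Z_j$ as well. Let $\xi\in\mathbb R^{2m}$ be standard normal, and let $\zeta\in\mathbb R^n$ have independent Laplace coordinates with mean zero and variance one. Take them independent of each other and of $\varepsilon$, and consider
$$U=(b+\xi,\ r+\zeta).$$
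The mutual information $I(\varepsilon;U)$ is at most the average Kullback–Leibler divergence of the law of $U$ given $\varepsilon$ from the law of $(\xi,\zeta)$. Thus
$$I(\varepsilon;U)\le J:=E_\varepsilon\big(\tfrac12\|b\|^2+\sqrt2\,\|r\|_1\big),$$
and $E_ZJ\le8\lambda_m$ by (2.11). Independence of the signs gives $\sum_iI(\varepsilon_i;U)\le I(\varepsilon;U)$. Pinsker's inequality gives $E[E(\varepsilon_i\mid U)^2]\le2I(\varepsilon_i;U)$. Together these yield
$$E\|E(e\mid U)\|^2\le4J.$$

By (2.11), the following function of $U$ is a noisy version of $1_{\mathcal G}He$:
$$W=B(I+B^TB)^{-1}\{B^T(b+\xi)+r+\zeta\}=1_{\mathcal G}He+B(I+B^TB)^{-1}(B^T\xi+\zeta).$$
The last term is independent of $\varepsilon$, with mean zero and covariance matrix $H$. Since $Eee^T\le2I$, we have $E\|W\|^2\le2\operatorname{tr}H^2+\operatorname{tr}H\le3D$. Hence
$$E_\varepsilon1_{\mathcal G}\,e^THe=E\,e^TW=E\big[E(e\mid U)^TW\big]\le\sqrt{12JD}\le\tfrac14D+12J.$$
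Integration over the $Z_j$ bounds the left side by $\frac14E_ZD+96\lambda_m$. This bound no longer involves $b$ or $r$, so it can be integrated over the $X_i$. Together with (2.9) and (2.10) it gives
$$ED-2\le\tfrac34ED+\tfrac12+96\lambda_m,$$
which proves the lemma. ∎

*Proof of Theorem 2.1.* Given $X_1,\dots,X_m$, apply Lemma 2.3 to the sample $Z_1,\dots,Z_n$, with
$$a(z)=\frac1n\Big(m-\sum_ik(X_i,z),\ -4k(X_1,z),\dots,-4k(X_m,z)\Big).$$
Let $V$ be the set of $v\in[-1,1]^{m+1}$ for which $g_v\ge0$ $\eta$-almost surely, and let $S=S_{m,n}$ be the resulting supremum. It is nonnegative, since $0\in V$.

The variable $S$ is measurable in both samples. Indeed, take the supremum over the whole cube, with $\psi(g_v^+)$ in place of $\psi(g_v)$ and with the extra term $-M\int g_v^-\,d\eta$. This supremum is measurable and decreases to $S$ as $M\to\infty$.

Lemma 2.3 gives $E_ZS\le48(2+16\bar D)$, where $\bar D=E_ZD(K)$. So the first part of (2.4) follows from Lemma 2.4. By the row deletion property, $\bar D$ is a self-bounding function of the $X_i$, whence $\Pr(\bar D>2E\bar D+2t)\le e^{-t}$. Changing one $Z_j$ changes $S$ by at most 4, whence $\Pr(S>E_ZS+\sqrt{8nt})\le e^{-t}$. This proves the second part of (2.4).

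To prove (2.3), take $y^*,v,G$ from Lemma 2.2 for the two observed samples. The vector $(1,v/4)$ belongs to $V$, and the corresponding function $g$ is $G/n$. Put $\Omega=-\sum_j\psi(w_j^*)$. Since $G(Z_j)/n\ge1/w_j^*$,
$$\Omega\le\sum_j\psi\big(G(Z_j)/n\big)\le S+\int G\,d\eta-n+1+\tfrac1{16}\|v\|^2.$$
By (2.7) it follows that
$$\Omega+\tfrac1{16}\|v\|^2\le1+S+\sum_i\psi(u_i^*).\tag{2.12}$$
Since $\sum_jw_j^*\le n$, formula (2.1) shows that $\frac14\sum_j\psi(w_j^*)^2\le\Omega$. Also $\frac14\psi(u_i^*)^2=\frac14\psi(1/u_i^*)^2\le v_i^2$. Thus (2.12) implies
$$\sum_l\psi(y_l^*)\ge-1-S,\qquad\tfrac14\sum_l\psi(y_l^*)^2\le16(1+S+\Lambda_m).\tag{2.13}$$

We transfer the first inequality in (2.13) to an arbitrary $\gamma$ with $\rho(\gamma)<\infty$. The function $f(s)=\psi(e^s)=2\tanh(s/2)$ satisfies $f'=1-f^2/4$ and $|f''|\le1/2$. Consequently
$$f(s+\delta)\ge f(s)+\delta-\tfrac14f(s)^2-(e^\delta-1-\delta).$$
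For $\delta\le0$ this follows from $f'\le1$. For $\delta\ge0$ it follows from Taylor's theorem together with $\delta f^2\le\delta^2+f^2$ and $\delta^2/2\le e^\delta-1-\delta$.

Apply this with $s=\log y_l^*$ and $\delta=\delta_l=\log(y_l(\gamma)/y_l^*)$. We have $\sum_l\delta_l=-\rho(\gamma)$, and $\sum_l(e^{\delta_l}-1)\le0$ by (2.6). Hence (2.13) gives
$$\sum_l\psi(y_l(\gamma))\ge-1-S-2\rho(\gamma)-16(1+S+\Lambda_m).$$
By (2.2) the left side equals $\Psi_m(\gamma)-n\,d^2(\gamma,\hat\eta)$. Since $\Psi_m(\gamma)\le\Lambda_m$, this proves (2.3).

Inequality (2.5) follows after enlarging $C$. For the last assertion, note that $\Lambda_m/n\to0$ in probability implies $\lambda_m/n\to0$. ∎

## 3. CONSISTENCY

From now on assume that maximum likelihood estimators exist, and let $\tilde\eta=\tilde\eta_{m,n}$ be any choice of them. Existence holds, for example, if $\mathcal Z$ is a compact metric space and the kernel is continuous in $z$ [14, Section 2]. Let $O_n=\mathcal Z\setminus\{Z_1,\dots,Z_n\}$ and $\tilde u_i=u_{\tilde\eta}(X_i)$. In Lemma 2.2 we may take $y^*=y(\tilde\eta)$, so that
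$$\sum_{i=1}^m\frac{u_\gamma(X_i)}{\tilde u_i}\le m+n\qquad\text{for every }\gamma.\tag{3.1}$$
Taking $\gamma=\eta$ and using $-\psi(u)\le1/u-1$, we find
$$\Psi_m(\tilde\eta)\ge-n.\tag{3.2}$$

**THEOREM 3.1.** *Under the standing assumptions, and provided that the estimators exist, the following statements are equivalent.*

(i) *$\Lambda_m/m\to0$ in probability.*

(ii) *For every integer $r\ge1$, $\max_{m\le rn}\|\tilde\eta_{m,n}-\hat\eta\|\to0$ almost surely as $n\to\infty$.*

(iii) *For every integer $r\ge1$, $\tilde\eta_{m,n}(O_n)\to0$ in probability as $m\to\infty$ with $n=\lceil m/r\rceil$.*

*Proof.* Assume (i). By bounded convergence $E\Lambda_m=o(m)$, so $\lambda_m=o(m)$. Divide the sample into blocks of size $q$. Then $\Lambda_m$ is at most $2q$ plus the sum of the statistics of the complete blocks. The strong law gives $\limsup\Lambda_m/m\le E\Lambda_q/q$ for every $q$. Hence $\Lambda_m=o(m)$ almost surely.

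Next apply (2.4) with $t=3\log n$ to every pair with $m\le rn$. By the Borel–Cantelli lemma, $\max_{m\le rn}S_{m,n}=o(n)$ almost surely. Now (ii) follows from (2.3). Since $\hat\eta(O_n)=0$, statement (ii) implies (iii).

Assume (iii). For all $u\ge0$,
$$\psi(u)+2-\frac{1+u}{\tilde u_i}\le4-\frac4{\sqrt{\tilde u_i}}\le2\psi(\tilde u_i).$$
Put $u=u_\gamma(X_i)$, sum over $i$, and apply (3.1) to both $\gamma$ and $\eta$. This gives
$$\Psi_m(\gamma)\le2n+2\Psi_m(\tilde\eta).$$

Let $\pi_i=\tilde u_i^{-1}\int_{O_n}k(X_i,z)\,d\tilde\eta(z)$. By (3.1), $\sum_i\pi_i\le(m+n)\tilde\eta(O_n)$. By (2.1), $\psi(\tilde u_i)\le\psi((1-\pi_i)\tilde u_i)+4\pi_i$. The numbers $(1-\pi_i)\tilde u_i$ correspond to the restriction of $\tilde\eta$ to $\{Z_1,\dots,Z_n\}$. So, if $\Lambda'$ is the supremum of $\Psi_m$ over the distributions on this finite set, then
$$\Lambda_m\le2n+2\Lambda'+8(m+n)\,\tilde\eta(O_n).$$

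Given the $Z_j$, apply Lemma 2.3 to the sample $X_1,\dots,X_m$, with $a(x)=(k(x,Z_j)-1)_{j\le n}$ and $V$ the unit simplex. Here $P(g_v-1)\le0$, $\|v\|\le1$, and $D(A)\le n$. Hence $E\Lambda'\le1+48(1+n)\le97n$. By (iii) and Markov's inequality,
$$\limsup_{m\to\infty}\Pr(\Lambda_m>\epsilon m)\le\frac{392}{\epsilon r}.$$
Since $r$ is arbitrary, (i) follows. ∎

*Note.* Condition (i) can fail, and a single value of $r$ in (iii) does not suffice. Let $\mathcal Z$ index the uniform density on $[0,1)$ and all densities $2\cdot1_F$, where $F$ is a finite union of dyadic intervals of total length $1/2$. Let $\eta$ be concentrated at the uniform density. Some $F$ contains all the $X_i$, so $\Lambda_m=2m/3$. The mass $\tilde\eta(O_n)$ maximizes $(1+t)^m(1-t)^n$ over $t\in[0,1]$, and therefore equals $(m-n)^+/(m+n)$.

We next verify (i) in the setting of [14]. Let $\mathcal Z$ be a locally compact separable metric space with its Borel sets. Let $\mathcal H$ be the set of subprobability measures with the vague topology, which makes it compact and metrizable. Assume the following two conditions.

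(a) For each $\gamma\in\mathcal H$, the map $\gamma'\mapsto p(x\mid\gamma')$ is upper semicontinuous at $\gamma$ for $\mu$-almost all $x$.

(b) The map $x\mapsto\sup_{\gamma'\in U}p(x\mid\gamma')$ is measurable for all sufficiently small open balls $U\subset\mathcal H$.

**THEOREM 3.2.** *In this setting, (a) and (b) imply statements (i)–(iii) of Theorem 3.1. Furthermore, almost surely, every vague limit point $\gamma$ of $\tilde\eta_{m,n}$ as $m+n\to\infty$ satisfies $p(\cdot\mid\gamma)=p(\cdot\mid\eta)$ $\mu$-almost everywhere.*

*Proof.* By (2.1), $P\psi(u_\gamma)\le0$ for every $\gamma\in\mathcal H$. Equality requires $u_\gamma=1$ $P$-almost surely. Since $p(\cdot\mid\gamma)$ has total mass at most one, this means that the two mixture densities agree $\mu$-almost everywhere.

For a ball $U$ put $\bar u_U=\sup_{\gamma'\in U}u_{\gamma'}$. By (a), (b), and bounded convergence, $P\psi(\bar u_U)\downarrow P\psi(u_\gamma)$ as $U$ shrinks to its centre $\gamma$. For $\epsilon>0$ we can thus cover $\mathcal H$ by finitely many balls with $P\psi(\bar u_U)<\epsilon$. The strong law gives $\limsup\Lambda_m/m\le\epsilon$, which proves (i).

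Similarly, the set of $\gamma$ whose mixture density differs from that of $\eta$ is covered by countably many open balls with $P\psi(\bar u_U)<0$. Almost surely, $\limsup_m\sup_{\gamma\in U}\Psi_m(\gamma)/m<0$ for each of these balls.

Any sequence with $m+n\to\infty$ has a subsequence along which either $m/n$ is bounded or $n/m\to0$. In the first case $\tilde\eta$ converges to $\eta$, by (ii) and the almost sure weak convergence of $\hat\eta$. In the second case (3.2) shows that $\tilde\eta$ is eventually outside each of the balls. Hence its limit points lie outside them too. ∎

*Note.* If $\eta$ is identifiable in $\mathcal H$, then it is the only limit point, and we recover Theorem 3.1 of [14]. Without identifiability, the estimator remains strongly consistent for $m=O(n)$, in the stronger sense of (ii).

## 4. EXAMPLES

In this section $c_1,c_2,\dots$ are positive constants that may depend on the model. Let $\mathbb P_m$ be the empirical distribution of the $X_i$, and let $\tilde P$ have density $p(\cdot\mid\tilde\eta)$. By (2.2) and (3.2),
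$$d^2(\tilde P,P)\le\frac nm+\sup_\gamma(\mathbb P_m-P)\psi(u_\gamma).\tag{4.1}$$
If the kernel ignores a coordinate of $z$, then the part of $\tilde\eta$ on $O_n$ can be moved freely in that coordinate without lowering the likelihood. We use this to construct inconsistent estimators.

**EXAMPLE 1** (Finite Sample Space). Suppose that $X_i$ takes $q$ values, as in binomial mixtures and latent class models. The likelihood ratio statistic is at most twice Pearson's chi-square statistic, so $E\Lambda_m\le2(q-1)$. Therefore
$$E\,d^2(\tilde\eta,\hat\eta)\le2Cq/n,$$
uniformly in $m$, in $\eta$, and in the kernel.

This order cannot be improved. Let $X=Z$, with $\eta$ uniform on $q\ge2$ points. Then $\tilde\eta\to\eta$ as $m\to\infty$, while $E\,d^2(\eta,\hat\eta)\sim(q-1)/(2n)$ as $n\to\infty$. Thus (2.5) is sharp up to its constant.

**EXAMPLE 2** (Exponential Family). Let
$$p(x\mid z)=c(z)h(x)e^{\theta(z)\tau(x)},$$
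where $\theta$ maps $\mathcal Z$ measurably into a compact interval in the interior of the natural parameter space. The map $\theta$ need not be one-to-one. We show that $E\Lambda_m=O(\log m)$. Hence $\|\tilde\eta-\hat\eta\|\to0$ in probability whenever $n\to\infty$ and $\log m=o(n)$.

After reparametrization the interval is $[-1,1]$. The function $c$ is bounded away from zero and infinity. For $l\ge0$ put
$$a_l(x)=\frac{(l+1)h(x)\tau(x)^l}{l!\,p(x\mid\eta)},\qquad v_l(\gamma)=\frac1{l+1}\int c\,\theta^l\,d(\gamma-\eta).$$
Then $u_\gamma=1+\langle a,v(\gamma)\rangle$ and $P\|a\|\le\int h(1+|\tau|)e^{|\tau|}\,d\mu<\infty$. The closure $V$ of the set of all $v(\gamma)$ is compact and convex in $\ell_2$. Lemma 2.3, applied to the $X_i$, gives $E\Lambda_m\le c_1+48ED(A)$.

We have $|a_l|\le c_2e^{|\tau|}(2|\tau|)^l/l!$. So, if $|\tau(x)|\le T$ and $q\ge2T$, then
$$\sum_{l\ge q}|a_l(x)|\le c_2e^T(2eT/q)^q.$$
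Deleting the first $q$ columns of $A$ lowers $D(A)$ by at most $q$. Bounding the remaining terms $\beta_i$ by $\min(1,\sum_{l\ge q}a_l(X_i)^2)$, we obtain
$$ED(A)\le q+mP(|\tau|>T)+mc_2^2e^{2T}(2eT/q)^{2q}.\tag{4.2}$$
The variable $\tau(X)$ has an exponential moment. Taking $T$ and then $q$ to be sufficiently large multiples of $\log m$ proves the claim.

For particular $\eta$ the statistic can be much smaller. Zhang and Volgushev [16, Theorem 3.1] show that the likelihood ratio statistic is bounded in probability for normal and Poisson mixtures on a compact parameter set when $\eta$ has finite support. In that case Theorem 2.1 gives $\|\tilde\eta-\hat\eta\|=O_P(n^{-1/2})$ uniformly in $m$.

**EXAMPLE 3** (Normal Location with a Hidden Coordinate). Let $\mathcal Z=[-1,1]^2$, and let $p(\cdot\mid z)$ be the normal density with mean $z^{(1)}$ and variance one. Assume that $\eta$ has a bounded Lebesgue density. Here the sufficient condition of Theorem 2.1 gives the exact threshold.

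**THEOREM 4.1.** *In this model let $n\to\infty$ and $m=m_n$. If $\log m=o(n\log n)$, then $\|\tilde\eta-\hat\eta\|\to0$ in probability for every choice of maximum likelihood estimators. Otherwise there is a choice that does not converge weakly to $\eta$ in probability.*

*Proof.* For large $m$ take $T=2\sqrt{\log m}$ and $q=\lceil3\log m/\log\log m\rceil$ in (4.2). The last two terms tend to zero, so
$$E\Lambda_m=O(\log m/\log\log m).$$
(This order is familiar from density estimation in normal mixtures; see Chen and Wu [5].) If $\log m=o(n\log n)$, then $E\Lambda_m=o(n)$, and (2.5) proves the first assertion.

Otherwise we may pass to a subsequence along which $n=O(q)$, where now $q=\lfloor\log m/(20\log\log m)\rfloor$. The function $\psi$ is Lipschitz, and the map $a$ of Example 2 satisfies $P\|a\|^2<\infty$. By symmetrization and the contraction principle [4, Chapter 11], the supremum in (4.1) has expectation at most a multiple of $E\|m^{-1}\sum_i\varepsilon_ia(X_i)\|=O(m^{-1/2})$. Hence $\|\tilde P-P\|=O_P(m^{-1/4})$.

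Let $\tilde F$ and $F$ be the distribution functions of the first coordinate under $\tilde\eta$ and $\eta$. Let $\Delta$ be the difference of their characteristic functions. Since $|\Delta(t)|\le e^{t^2/2}\|\tilde P-P\|$, with probability tending to one $|\Delta|\le m^{-1/5}$ on $[0,1]$. We argue on this event.

All derivatives of $\Delta$ are bounded by 2. Interpolate $\Delta$ by a polynomial at the $q$ points $0,1/q,\dots,(q-1)/q$, and put $T=q/6-1$. On $[-T,T]$, Lagrange's formula bounds the polynomial by $q^{2q}m^{-1/5}\le m^{-1/10}$. The remainder is at most $2(T+1)^q/q!\le2^{1-q}$. Thus $|\Delta|\le\epsilon:=m^{-1/10}+2^{1-q}$ on $[-T,T]$. Since also $|\Delta(t)|\le2|t|$,
$$\int_{-T}^T\frac{|\Delta(t)|}{|t|}\,dt\le4\sqrt{2\epsilon T}=o(1/q).$$
Esseen's smoothing inequality [9, Section 5.1] bounds $\sup|\tilde F-F|$ by a universal multiple of the sum of this integral and $\|F'\|_\infty/T$. Hence $\sup|\tilde F-F|\le c_3/q$.

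The first coordinates of the $Z_j$ divide the line into $n+1$ open intervals. Their $F$-masses $\Sigma_0,\dots,\Sigma_n$ are uniform spacings, and
$$\tilde\eta(O_n)\ge\sum_{j=0}^n(\Sigma_j-2c_3/q)^+.$$
The right side lies in $[0,1]$ and has expectation $(1-2c_3/q)^{n+1}$. This is bounded away from zero because $n=O(q)$. So $\tilde\eta(O_n)$ exceeds a positive constant with probability bounded away from zero.

Move this mass to the line $z^{(2)}=1$, keeping the first coordinate fixed. The result is again a maximum likelihood estimator. Since the line is closed and $\eta$-null, this estimator is not weakly consistent. ∎

**EXAMPLE 4** (Random Number of Digits). The range $m=O(n)$ cannot be enlarged for the class of kernels in Theorem 3.2. Given any sequence $m_n$ with $m_n/n$ unbounded, we construct a continuous kernel on a compact space with an inconsistent maximum likelihood estimator.

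Put $\alpha_j=1/((e-1)j!)$ for $j\ge1$. Choose $n_1<n_2<\cdots$ with $m_{n_j}/n_j\ge j^4/\alpha_j^2$, and integers $L_j$ with $jn_j\le2^{L_j}<2jn_j$. Let $\mathcal Z$ consist of all binary sequences $(z_0,z_1,\dots)$. Under $\eta$ let $z_0=0$ and let the other digits be independent and fair. The indirect observation is
$$X=(J,z_1,\dots,z_{L_J}),$$
where $J$ is independent of $Z$ and $\Pr(J=j)=\alpha_j$. This kernel is continuous in $z$, so (a) and (b) hold.

Take $n=n_j$ and $m=m_{n_j}$. There are at most $2j^2n$ outcomes with $J\le j$, and $\Pr(J>j)\le\alpha_j/j$. Hence
$$E\|\mathbb P_m-P\|\le\sqrt{2j^2n/m}+2\alpha_j/j\le4\alpha_j/j.$$
By (4.1), $E\,d^2(\tilde P,P)\le9\alpha_j/j$. Retain only the outcomes with $J=j$ in the sum defining $d^2$. It follows that the law of $(z_1,\dots,z_{L_j})$ under $\tilde\eta$ has expected squared $d$-distance at most $9/j$ from the uniform law.

The $n$ direct observations occupy at most a fraction $1/j$ of the $2^{L_j}$ words. Therefore $\tilde\eta(O_n)\to1$ in probability along $n_j$. Moving this mass to the set $\{z_0=1\}$ gives an inconsistent maximum likelihood estimator.

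## REFERENCES

[1] AGARWAL, N., AND GONEN, A. (2018). Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268.

[2] BARAUD, Y., BIRGÉ, L., AND SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

[3] BICKEL, P. J., AND RITOV, Y. (1993). Efficient estimation using both direct and indirect observations. *Theory Probab. Appl.* **38** 194–213.

[4] BOUCHERON, S., LUGOSI, G., AND MASSART, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

[5] CHEN, J., AND WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[6] HASMINSKII, R. Z., AND IBRAGIMOV, I. A. (1983). On asymptotic efficiency in the presence of an infinite dimensional nuisance parameter. *Lecture Notes in Mathematics* **1021** 195–229. Springer, New York.

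[7] KOREN, T., AND LEVY, K. (2015). Fast rates for exp-concave empirical risk minimization. *Adv. Neural Inform. Process. Systems* **28**.

[8] LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

[9] PETROV, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press, Oxford.

[10] PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: Mixtures. *J. Statist. Plann. Inference* **19** 137–158.

[11] STEINKE, T., AND ZAKYNTHINOU, L. (2020). Reasoning about generalization via conditional mutual information. *Proc. Mach. Learn. Res.* **125** 3437–3452.

[12] VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

[13] VAN DER VAART, A. W. (1994). Maximum likelihood estimation with partially censored data. *Ann. Statist.* **22** 1896–1916.

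[14] VAN DER VAART, A. W., AND WELLNER, J. A. (1992). Existence and consistency of maximum likelihood in upgraded mixture models. *J. Multivariate Anal.* **43** 133–146.

[15] VARDI, Y., AND ZHANG, C.-H. (1992). Large sample study of empirical distributions in a random-multiplicative censoring model. *Ann. Statist.* **20** 1022–1039.

[16] ZHANG, Y., AND VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
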